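# The exact boundary and the approximation threshold for two-sided recommendation diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Antikacioglu, Bajpai and Ravi choose recommendations so that each user sees several item categories and each item reaches several user types. Their main theorem solves this problem by minimum cost flow when categories and types are disjoint. With overlaps, the best known worst-case ratio is $1-1/e$. We determine how far their theorem extends and what is achievable beyond it. (1) For a fixed taxonomy with a nonempty type, the problem is polynomial if the types are laminar and the categories are cross-free, and APX-hard otherwise. (2) For any fixed number of overlapping categories and types, and lists of length at least $c$, we achieve the ratio $1-\frac1{2e}-\frac1{\sqrt{8\pi c}}$, where $1-\frac1{2e}\approx0.816$. If the types are disjoint or laminar, we achieve $1-\frac1{2e}$ for every list length. (3) We prove a matching hardness result for overlaps on both sides. The approximation threshold is therefore $1-\frac1{2e}-\Theta(1/\sqrt c)$.

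## 1. Introduction

A recommender system serves two populations. Users benefit from lists that span their interests, and items benefit from reaching different kinds of users. Antikacioglu, Bajpai and Ravi [2] express both goals, together with relevance, in one subgraph selection problem called MAX-$TDiv_{\beta,\mu}$. They solve it exactly when the item categories are disjoint and the user types are disjoint.

Disjointness is a strong requirement. A film can have several genres, and a user has both an age and an occupation. For such inputs [2] treats the objective as a generic submodular function, which leads to the ratio $1-1/e$. That ratio is optimal when the number of categories grows with the input, since a single user can then encode maximum coverage.

A platform, however, typically keeps the same genres and demographic types as its catalog and audience grow. With such a fixed taxonomy, the best list for one user is easy to compute, and so is the best audience for one item. The remaining difficulty is to make these choices agree.

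We measure the cost of this difficulty. We identify the taxonomies for which it is zero. Over all fixed taxonomies, the worst-case loss tends to $1/(2e)$ as lists get longer, which is half of the loss in the generic bound. We also determine the rate of convergence.

## 2. Related Work and Contributions

We first review exact algorithms, then approximation algorithms and their limits.

### 2.1 Flows and Laminar Families

The theorem we extend is the flow reduction of [2, Section 3.2]. It is well known that flows accommodate laminar families, and concave rewards on such families are a basic example in discrete convex analysis [17]. For matchings with hard quotas on classes, laminar classes are tractable and general classes are NP-hard [14, 18, 22]. Panda et al. [19] study convex costs in place of quotas.

Our flow construction uses these standard ideas. Our contribution on this side is the classification of every taxonomy, with different conditions for categories and for types.

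### 2.2 Submodular Maximization and Coverage

The objective is monotone submodular and the constraints form a partition matroid, so the algorithm of Calinescu et al. [6] gives $1-1/e$. (In [2] this ratio is attributed to the ordinary greedy algorithm, which in general guarantees only $1/2$ under a partition matroid.) The loss on the linear relevance term can be made arbitrarily small [23]. Xu [24] obtains $1-1/e$ for a related coverage problem with capacities on both sides.

Put
$$\kappa_n=\frac{n^ne^{-n}}{n!}.$$
This sequence is decreasing, $\kappa_1=1/e$, and $\kappa_n\le1/\sqrt{2\pi n}$. If every positive diversity threshold is at least $h$, the methods of Barman et al. [4, 5] give the ratio $1-\kappa_h$.

### 2.3 Configuration Programs

In submodular welfare, goods are divided among players with submodular valuations. Dobzinski and Schapira [8] round its configuration LP within $1-1/e$. Feige and Vondrák [11] improve this by a small constant, and a recent preprint [25] reaches $0.64443$. Our relaxation is a two-sided version of that LP. We round it using contention resolution [7, 15] and pipage rounding [1, 12].

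The constant $1-1/(2e)$ also appears in the hardness result of Dobzinski and Vondrák [9] for submodular welfare, where it is not matched by an algorithm. Their instances have one copy of each good and valuations on one side only. That source of hardness vanishes for long lists: with valuations on one side only, Proposition 4.5 below gives the ratio $1-\kappa_c$. Our lower bound comes from the conflict between the two sides. Its coverage functions are the product systems used by Feige [10].

### 2.4 Summary of Contributions

Let $c$ be the smallest display constraint.

1. We solve the problem exactly for laminar types and cross-free categories (Theorem 3.1). Every other taxonomy with a nonempty type is APX-hard (Theorem 3.2).

2. For a fixed number of categories and types, we obtain the ratio
$$\Big(2-\frac1e\Big)\frac{1-\kappa_c}{2-\kappa_c}\ \ge\ 1-\frac1{2e}-\frac1{\sqrt{8\pi c}}$$
(Theorem 4.7). It exceeds $0.688$, $0.761$ and $0.778$ for $c=2$, $10$ and $20$. The theorem holds more generally for instances that become laminar after a fixed number of deletions at each vertex. We also beat $1-1/e$ for $c=1$ (Corollary 4.8).

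3. For laminar types and a fixed number of arbitrary categories, we obtain $1-\frac1{2e}$ for all display constraints (Theorem 4.7). This is the setting of the experiments on overlapping genres in [2]. When all positive thresholds are at least $h$, the loss $\kappa_h$ of [4, 5] is halved.

4. We show that the guarantee in item 2 is optimal, both in its limit and in the order of its $1/\sqrt c$ term (Theorem 5.1 and Corollary 5.6).

## 3. Laminar Types and Cross-free Categories

Let $G=(L\cup R,E)$ be a simple bipartite graph of users $L$ and items $R$. Types $L_b\subseteq L$ and categories $R_a\subseteq R$ are given as indexed families. For $H\subseteq E$, let $\delta_u^H(R_a)$ count the neighbors of $u$ in $R_a$, and define $\delta_v^H(L_b)$ likewise. The objective of [2] is
$$
rel(H)+\beta\sum_{u\in L}\sum_a\min\big(\rho_u(R_a),\delta^H_u(R_a)\big)+\mu\sum_{v\in R}\sum_b\min\big(\lambda_v(L_b),\delta^H_v(L_b)\big),
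$$
where $rel(H)=\sum_{g\in H}rel(g)$.

> **The MAX-$TDiv_{\beta,\mu}$ problem.**
>
> **Input:** The graph, types and categories; nonnegative rational relevances and weights $\beta,\mu$; nonnegative integer thresholds $\rho_u(R_a),\lambda_v(L_b)$; positive integer display constraints $c_u$.
>
> **Output:** A set $H\subseteq E$ with at most $c_u$ edges at each user $u$ that maximizes the objective.

We treat the two sides with one notation. For a vertex $w$, let $E_w$ be its incident edges and let $H_w=H\cap E_w$. Each category with a positive threshold at user $u$ defines a *group* $A\subseteq E_u$, consisting of the edges from $u$ into that category. Types define groups at items in the same way.

Write $\tau_A$ for the threshold of group $A$. Put $\nu_w=\beta$ for users and $\nu_w=\mu$ for items, and let
$$f_w(S)=\nu_w\sum_{A\text{ group at }w}\min(\tau_A,|S\cap A|).$$
Each $f_w$ is monotone and submodular. The objective is $rel(H)+\sum_wf_w(H_w)$.

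### 3.1 Exact optimization

A family of subsets of a ground set is *laminar* if, for any two members $A,B$, one of $A\cap B$, $A\setminus B$, $B\setminus A$ is empty. It is *cross-free* if one of these three sets or the complement of $A\cup B$ is empty. Disjoint families are laminar, and laminar families are cross-free. For example, "released before 2000" and "released after 1980" are cross-free but not laminar.

**Theorem 3.1.** *Suppose the groups at every item are laminar, and the groups at every user $u$ are cross-free in $E_u$. Then MAX-$TDiv_{\beta,\mu}$ reduces to minimum cost flow in polynomial time.*

*Proof.* Discard isolated vertices and replace $c_u$ by $\min(c_u,|E_u|)$. By monotonicity, we may require exactly $c_u$ edges at each user.

Fix an edge $g_u\in E_u$. Replace each group $A$ at $u$ that contains $g_u$ by $E_u\setminus A$. If $t$ selected edges lie in this complement, the reward of the group is $\beta\min(\tau_A,c_u-t)$, which is concave in $t$. Complementation preserves cross-freeness. No resulting set contains $g_u$, so the resulting family is laminar.

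Every vertex $w$ now has a laminar family with a concave reward $r_A(|H\cap A|)$ for each member. Discard empty members, whose rewards are constant. Add $E_w$ and all singletons with reward zero, and merge equal members by adding their rewards. The members form a tree under inclusion.

Build a network from these trees. Give each member $A$ an arc joining it to its parent. The parent of the root is a source of supply $c_u$ for a user $u$, and a common sink for an item. Direct user trees away from their sources and item trees toward the sink. Replace the arc of $A$ by $|A|$ parallel unit arcs with costs
$$r_A(t-1)-r_A(t),\qquad t=1,\dots,|A|.$$
For each $g=uv$, add a unit arc of cost $-rel(g)$ from the leaf $\{g\}$ at $u$ to the leaf $\{g\}$ at $v$.

An integral flow selects a set $H$ with exactly $c_u$ edges at each user, and every such set arises. The flow sends $|H\cap A|$ units through the arcs of $A$. Their costs are nondecreasing in $t$, so the cheapest routing costs $r_A(0)-r_A(|H\cap A|)$. The cheapest flow selecting $H$ therefore costs a constant minus the objective of $H$. ∎

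### 3.2 The boundary of tractability

A *taxonomy* consists of finite nonempty sets of user profiles and item profiles, a family $\mathcal L_0$ of sets of user profiles, and a family $\mathcal R_0$ of sets of item profiles. An instance *follows* the taxonomy if every vertex carries a profile and the types and categories are the preimages of the members of $\mathcal L_0$ and $\mathcal R_0$. The graph and all numerical data are unrestricted.

**Theorem 3.2.** *Fix a taxonomy. The instances that follow it are solvable in polynomial time if $\mathcal L_0$ is laminar and $\mathcal R_0$ is cross-free, or if $\mathcal L_0$ has no nonempty member. In every other case they are NP-hard to approximate within some absolute constant less than $1$. The hardness holds with $rel=0$, $\beta=\mu=1$ and $c_u\le2$.*

*Proof.* Preimages and restrictions preserve laminarity and cross-freeness, so the first case follows from Theorem 3.1. In the second case the users do not interact, and Lemma 4.1 below optimizes each one separately.

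For hardness we use the following result of Petrank [20]. There are constants $b$ and $\varepsilon>0$ for which the following problem is NP-hard. We are given disjoint sets $X,Y,Z$ of size $n$ and triples $T\subseteq X\times Y\times Z$, with every element in between $1$ and $b$ triples. We must decide whether the maximum number $m$ of disjoint triples is $n$ or at most $(1-\varepsilon)n$.

Let $\deg(z)$ be the number of triples containing $z$. Thresholds not mentioned below are zero.

*Case 1: $\mathcal L_0$ is not laminar.* Choose types $A,B$ with $A\cap B$, $A\setminus B$ and $B\setminus A$ nonempty. We adapt the reduction of Lenstra, Shmoys and Tardos [16].

Create an item for each triple, with threshold $1$ for $A$ and for $B$. Create one user with profile in $A\setminus B$ for each $x\in X$, and one with profile in $B\setminus A$ for each $y\in Y$. Create $\deg(z)-1$ users with profile in $A\cap B$ for each $z\in Z$. Every user has display constraint $1$ and is adjacent to the triples containing its element.

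Each item earns at most $2$. Given a perfect matching, assign the users $x,y$ to their matched triples and the users of $z$ to its unmatched triples. This earns $2|T|$.

Conversely, suppose all triples containing $z$ earn $2$. One of them receives no user of $z$, so it receives both its $x$ and its $y$. The triples obtained in this way for different $z$ are disjoint. Hence the value is at most $2|T|-(n-m)$.

*Case 2: $\mathcal R_0$ is not cross-free, and some type $C$ is nonempty.* Choose categories $A,B$ for which all four regions are nonempty. Create a user for each triple, with profile in $C$, display constraint $2$, and threshold $1$ for $A$ and for $B$.

The elements of $X,Y,Z$ become items with profiles in $A\setminus B$, $B\setminus A$ and $A\cap B$ respectively. Each user is adjacent to its three elements and to a private item with profile outside $A\cup B$. Item $z\in Z$ has threshold $\deg(z)-1$ for $C$. Every other item has threshold $1$ for $C$.

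Credit the reward of each item, one unit at a time, to distinct selected edges at that item. A user then accounts for at most $4$, namely two categories and two credited edges. Given a perfect matching, matched users select $x,y$, and the others select $z$ and their private item. This earns $4|T|$.

Conversely, suppose all users adjacent to $z$ account for $4$. One of them has no credited edge to $z$, so it has credited edges to both its $x$ and its $y$. Again these triples are disjoint for different $z$. Hence the value is at most $4|T|-(n-m)$.

Since $|T|\le bn$, both reductions have a relative gap of at least $\varepsilon/(4b)$. ∎

## 4. Overlapping Types and Categories

The *overlap number* of an instance is the least $d$ such that, at every vertex, deleting at most $d$ groups leaves a laminar family. It is zero for disjoint categories and types. It is at most $d$ if there are at most $d$ categories and $d$ types.

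Throughout this section, $c=\min_uc_u$, and $h\ge1$ is an integer lower bound on all positive thresholds. One may always take $h=1$.

### 4.1 A two-sided relaxation

Call $S\subseteq E_w$ *admissible* if $w$ is an item, or if $w$ is a user and $|S|\le c_w$.

**Lemma 4.1.** *Fix $d$. In an instance of overlap number at most $d$, given a vertex $w$ and rational prices $p_g$ of either sign, we can maximize $f_w(S)-\sum_{g\in S}p_g$ over admissible $S$ in polynomial time.*

*Proof.* By enumeration, find at most $d$ groups $A_1,\dots,A_{d'}$ whose deletion leaves a laminar family. Form a binary tree with leaves $E_w$ in which every remaining nonempty group is the leaf set of a node.

For each node and each vector $(t,t_1,\dots,t_{d'})$, consider the subsets $S$ of its leaves with $|S|=t$ and $|S\cap A_i|=t_i$ for all $i$. Store the largest value, over these subsets, of the rewards of the remaining groups contained in the node minus the price of $S$.

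The table of a node is obtained by combining pairs of entries of its children, and then adding the rewards of the groups equal to that node. These rewards depend only on $t$. At the root, add the rewards of the deleted groups and take the best admissible entry. Each table has at most $(|E_w|+1)^{d+1}$ entries. ∎

Our linear program gives every vertex a distribution over its admissible sets. The two ends of each edge must agree on its probability:
$$
\begin{aligned}
\max\quad&\sum_g rel(g)\,x_g+\sum_w\sum_Sf_w(S)\,y_{w,S}\\
\text{subject to}\quad&\sum_Sy_{w,S}=1&&\text{for all }w,\\
&\sum_{S\ni g}y_{w,S}=x_g&&\text{for all }w\text{ and }g\in E_w,\\
&y\ge0.
\end{aligned}
$$
The dual has polynomially many variables, and Lemma 4.1 separates its exponential family of constraints. The ellipsoid method [13] therefore finds an optimal primal solution with polynomial support.

Fix such a solution. Write its value as $W+D_L+D_R$, where $W$ is the relevance term, $D_L$ is the sum over users, and $D_R$ is the sum over items. This value is at least $\mathrm{OPT}$. Also $x(E_u)\le c_u$ for every user.

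### 4.2 Three roundings

We use the contention resolution scheme of Kashaev and Santiago.

**Lemma 4.2 ([15]).** *Let $k\ge1$ be an integer, and let $x\in[0,1]^n$ satisfy $\sum_ix_i\le k$. Let $Q$ contain each $i$ independently with probability $x_i$. There is a polynomial time randomized map $\pi$ on subsets of the support of $x$, with $\pi(S)\subseteq S$ and $|\pi(S)|\le k$, such that for every $i$ in the support:*

- *$\Pr[i\in\pi(Q)\mid i\in Q]\ge1-\kappa_k$;*
- *$\Pr[i\in\pi(S)]$ is nonincreasing in $S$ among sets containing $i$.*

Let $F_w(x)$ be the expectation of $f_w$ when each $g\in E_w$ is selected independently with probability $x_g$. Let
$$\hat f_w(x)=\nu_w\sum_A\min(\tau_A,x(A)).$$
The next bound is known [5]. We include its short derivation.

**Lemma 4.3.** *For every vertex, $F_w(x)\ge(1-\kappa_h)\hat f_w(x)$ and $\hat f_w(x)\ge\sum_Sf_w(S)y_{w,S}$.*

*Proof.* The second inequality is Jensen's inequality. For the first, fix a group $A$ and scale $x$ down on $A$ to total mass $\min(\tau_A,x(A))$. This can only decrease the expected reward of $A$. Apply Lemma 4.2 on $A$ with $k=\tau_A$. Then
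$$\mathbb E\min(\tau_A,|Q|)\ge\mathbb E|\pi(Q)|\ge(1-\kappa_h)\min(\tau_A,x(A)).$$
Sum over the groups. ∎

The first rounding lets the users choose.

**Proposition 4.4.** *We can sample a feasible solution of expected value at least $W+D_L+(1-\kappa_h)D_R$.*

*Proof.* Every user $u$ independently draws $H_u$ from $y_u$. This preserves $W$ and $D_L$ in expectation. The edges at an item $v$ belong to different users, so they are selected independently. The expected reward of $v$ is thus $F_v(x)$, and Lemma 4.3 applies. ∎

The second rounding lets the items choose.

**Proposition 4.5.** *We can sample a feasible solution of expected value at least*
$$(1-\kappa_c)\big(W+(1-\kappa_h)D_L+D_R\big).$$

*Proof.* Every item $v$ independently draws a set $T_v$ from $y_v$. User $u$ receives the requests $Q_u=\{uv:uv\in T_v\}$. These occur independently, with probabilities $x_{uv}$. The user keeps $H_u=\pi(Q_u)$, using Lemma 4.2 with $k=c_u$. The expected relevance is at least $(1-\kappa_c)W$.

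The rest follows the analysis of contention resolution in [7]. Order the edges. For $S\subseteq E_w$ and $g\in S$, let $m_w(g,S)\ge0$ be the marginal value of $g$, under $f_w$, with respect to the earlier edges of $S$. Submodularity gives
$$f_w(S')\ge\sum_{g\in S'}m_w(g,S)\qquad\text{for }S'\subseteq S,\tag{1}$$
with equality for $S'=S$.

Consider an item $v$ and condition on $T_v$. For $uv\in T_v$, the other requests at $u$ come from other items and are unaffected by the conditioning. So $uv$ is kept with probability at least $1-\kappa_c$. By (1), $\mathbb E[f_v(H_v)\mid T_v]\ge(1-\kappa_c)f_v(T_v)$.

Consider a user $u$ and condition on $g\in Q_u$. Both $m_u(g,Q_u)$ and $\Pr[g\in H_u\mid Q_u]$ are nonincreasing functions of the other requests, which are independent. By Harris's inequality they are nonnegatively correlated. Summing over $g$ in (1) gives $\mathbb Ef_u(H_u)\ge(1-\kappa_c)F_u(x)$. Lemma 4.3 completes the proof. ∎

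When the types are laminar, a flow can make the choices of the items without violating any display constraint.

**Proposition 4.6.** *If the groups at every item are laminar, we can sample a feasible solution of expected value at least $W+(1-\kappa_h)D_L+D_R$.*

*Proof.* Take the item trees from Theorem 3.1, with a single arc for each member $A$ carrying flow $x(A)$. Represent each user $u$ by one node. It receives $x(E_u)$ from a common source and sends $x_{uv}$ to the leaf $\{uv\}$ at $v$. An arc from the sink back to the source completes a circulation. Define
$$\Psi(x)=\sum_grel(g)x_g+\sum_{u\in L}F_u(x)+\sum_{v\in R}\hat f_v(x).$$
By Lemma 4.3, $\Psi$ is initially at least the claimed value. At an integral point it equals the objective.

We apply pipage rounding [1, 12]. No node meets exactly one arc with fractional flow. So, unless the circulation is integral, the fractional arcs contain a simple undirected cycle. Push $t$ units around this cycle. Here $t$ ranges over the largest interval in which every arc stays between the floor and ceiling of its current flow.

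On this interval the relevance is affine in $t$. So is every $\hat f_v$, because the thresholds are integers. The cycle visits each user node at most once, so it changes at most one coordinate at that user, or two coordinates in opposite directions. The function $F_u$ is multilinear with nonpositive mixed second derivatives, and is therefore convex in $t$.

Move to a random endpoint of the interval, chosen so that $\mathbb Et=0$. The expectation of $\Psi$ does not decrease. One more arc becomes integral, and integral arcs never change. At termination, user $u$ has at most $\lceil x(E_u)\rceil\le c_u$ edges, where $x$ is the initial solution. ∎

### 4.3 The approximation algorithm

> **Algorithm 1.**
>
> 1. Solve the linear program of Section 4.1.
> 2. Run the roundings of Propositions 4.4 and 4.5.
> 3. If the groups at every item are laminar, also run the rounding of Proposition 4.6.
> 4. Return the best solution found.

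**Theorem 4.7.** *For every fixed bound on the overlap number, Algorithm 1 runs in polynomial time. Its expected value is at least $\alpha\cdot\mathrm{OPT}$, where*
$$\alpha=\frac{(1-\kappa_c)(2-\kappa_h)}{2-\kappa_c}\ \ge\ 1-\frac1{2e}-\frac1{\sqrt{8\pi c}}.$$
*If the groups at every item are laminar, its expected value is at least*
$$W+\Big(1-\frac{\kappa_h}2\Big)(D_L+D_R)\ \ge\ \Big(1-\frac1{2e}\Big)\mathrm{OPT}.$$

*Proof.* The best solution is at least as good as any weighted average of the solutions found. Give weight $(1-\kappa_c)/(2-\kappa_c)$ to Proposition 4.4 and weight $1/(2-\kappa_c)$ to Proposition 4.5. The resulting bound is
$$\frac{1-\kappa_c}{2-\kappa_c}\Big(2W+(2-\kappa_h)(D_L+D_R)\Big)\ge\alpha\cdot\mathrm{OPT}.$$
Since $\kappa_h,\kappa_c\le1/e$,
$$\alpha\ge\Big(1-\frac1{2e}\Big)\Big(1-\frac{\kappa_c}{2-\kappa_c}\Big)\ge1-\frac1{2e}-\frac{\kappa_c}2.$$
Now use $\kappa_c\le1/\sqrt{2\pi c}$. For the last claim, average Propositions 4.4 and 4.6 with equal weights. ∎

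The function $(1-\kappa)/(2-\kappa)$ is decreasing in $\kappa$, so $\alpha>1-\kappa_h$ whenever $c>h$. In particular $\alpha>1-1/e$ whenever $c\ge2$.

The overlap number was used only to optimize at a single vertex. If the display constraints are bounded by a constant, enumeration does this at the users. The ratio $1-\frac1{2e}$ for laminar types then holds with any number of arbitrary categories.

For $c=1$ we can replace the second rounding by an algorithm for submodular welfare.

**Corollary 4.8.** *Suppose a polynomial time algorithm with demand queries for monotone submodular welfare obtains, in expectation, $\theta$ times the value of its configuration LP. Then, for fixed overlap number and all display constraints, MAX-$TDiv_{\beta,\mu}$ can be approximated within $\theta/(\theta+1/e)$.*

*Proof.* Let the items be the players. Let the goods be $\min(c_u,|E_u|)$ copies of each user $u$. Player $v$ values a set of goods by $rel+f_v$, evaluated on its edges to the users represented in the set. This valuation is monotone and submodular. Lemma 4.1 answers its demand queries, with each user priced at its cheapest copy.

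Drawing a set from $y_v$ and taking a uniformly random copy of each of its users gives a feasible fractional allocation of value $W+D_R$. We therefore obtain a feasible solution of expected value at least $\theta(W+D_R)$.

Average this bound, with weight $1/(1+e\theta)$, against Proposition 4.4 for $h=1$. Each of $W,D_L,D_R$ receives a coefficient of at least $e\theta/(1+e\theta)$. ∎

By [11], some $\theta>1-1/e$ is available, and this gives a ratio above $1-1/e$. The value $\theta=0.64443$ of [25] gives $0.636$.

## 5. Hardness for a Fixed Number of Types and Categories

**Theorem 5.1.** *There are absolute constants $\gamma>0$ and $c_0$ with the following property. For every $c\ge c_0$ there is a number $d$ such that MAX-$TDiv_{\beta,\mu}$ is NP-hard to approximate within*
$$1-\frac1{2e}-\frac\gamma{\sqrt c}$$
*on instances with at most $d$ categories and $d$ types. This holds when all display constraints equal $c$, all thresholds are $0$ or $1$, all relevances are zero, and all degrees are at most $d$.*

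In the reduction, each vertex is fully satisfied by any one of several designated sets of edges. On a no-instance, the designated sets chosen by the two sides hardly intersect, so one side must give way. If the items prevail, the numbers of requests at the users fluctuate by about $\sqrt c$. This causes the additional loss.

### 5.1 The construction

We use regular Label Cover [3, 21, 10]. For every $\varepsilon>0$ there are finite alphabets $\Sigma,\Gamma$ and integers $d_J,d_K$ for which the following problem is NP-hard. The input is a bipartite graph with sides $J,K$, regular of degrees $d_J,d_K$, and a map $\pi_{jk}:\Sigma\to\Gamma$ for each edge. A labeling $\sigma$ satisfies the edge $jk$ if $\pi_{jk}(\sigma(j))=\sigma(k)$. We must distinguish a *yes-instance*, where some labeling satisfies every edge, from a *no-instance*, where none satisfies more than an $\varepsilon$ fraction.

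Fix a sufficiently large $c$ and set
$$\varepsilon=\frac1{4c^5},\qquad N=c\,(c|\Gamma||\Sigma|)^2,\qquad\omega=\frac1{8800\lceil\sqrt c\,\rceil}.$$
We first build a multigraph $G^+$.

**Items.** The items are the pairs $(j,n)\in J\times[N]$.

**Users.** A user has a table of *cells* $(r,i)\in\Gamma\times[c]$, with rows indexed by $r$. There is one user for each choice of:

- a vertex $k\in K$;
- for each cell $(r,i)$, a neighbor $j_{r,i}$ of $k$ and a function $\chi_{r,i}:\Sigma\to[N]$.

Each $k$ has the same number $Z$ of users. For a uniformly random user of $k$, the choices in different cells are independent. Every user has display constraint $c$.

**Edges.** For each cell $(r,i)$ of a user and each $\ell\in\Sigma$ with $\pi_{j_{r,i}k}(\ell)=r$, add an edge from that user to the item $(j_{r,i},\chi_{r,i}(\ell))$. This edge lies in cell $(r,i)$ and has *tag* $\ell$.

Let $B_{v,\ell}$ be the set of edges at item $v=(j,n)$ with tag $\ell$. For each neighbor $k$ of $j$ and each $i\in[c]$, exactly $Z/(d_KN)$ users of $k$ have such an edge in cell $(\pi_{jk}(\ell),i)$. Hence all these sets have the same size $M=cd_JZ/(d_KN)$. Since $d_J|J|=d_K|K|$,
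$$M|R|=c|L|.\tag{2}$$

**Rewards.** For $H\subseteq E(G^+)$, let $z_{u,r}$ be the number of cells in row $r$ of user $u$ that contain an edge of $H$. Let $t_{v,\ell}=|H\cap B_{v,\ell}|/M$. Define
$$\varphi_u=1-\prod_{r\in\Gamma}\Big(1-\frac{z_{u,r}}c\Big),\qquad\psi_v=1-\prod_{\ell\in\Sigma}(1-t_{v,\ell}),$$
$$\Phi(H)=(1-\omega)\,\mathbb E_u\varphi_u+(1+\omega)\,\mathbb E_v\psi_v.$$
Expectations over vertices are uniform averages.

**Removing parallel edges.** A user has at most $c|\Gamma||\Sigma|$ edges. For a random user, once $k$ and the $j_{r,i}$ are fixed, the second coordinates of their endpoints are independent and uniform in $[N]$. So at most a $1/c$ fraction of the users have parallel edges. Delete all edges of those users to obtain a simple graph $G$. We keep the same function $\Phi$ on subsets of its edges.

**Categories and types.** The degrees of $G$ are bounded in terms of $c$. We can therefore color the users with a bounded number of colors so that users of the same color have no common neighbor.

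For each color and each $\zeta\in[c]^\Gamma$, create a category. It contains the items that users of that color reach in $G$ through the cells $(r,\zeta_r)$, $r\in\Gamma$. A user has threshold $1$ for the categories of its own color and $0$ for the others. Its groups are then exactly the unions of one cell from each row, and $\varphi_u$ is the fraction of them met by $H$.

Color the items in the same way, and number the edges of each $B_{v,\ell}$ from $1$ to $M$. For each color and each $\zeta\in[M]^\Sigma$, create a type. It contains the users at the surviving edges numbered $\zeta_\ell$ in $B_{v,\ell}$, over all $\ell$ and all items $v$ of that color. An item has threshold $1$ for the types of its own color and $0$ for the others. Then $\psi_v$ is the fraction of its groups met by $H$.

Take $rel=0$ and
$$\beta=\frac{1-\omega}{c^{|\Gamma|}|L|},\qquad\mu=\frac{1+\omega}{M^{|\Sigma|}|R|}.$$
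The objective of this instance is $\Phi$. For fixed $c$, the construction takes polynomial time and uses a bounded number of categories and types.

### 5.2 Yes-instances

**Lemma 5.2.** *For a yes-instance, $G$ has a feasible solution with $\Phi\ge2(1-1/c)$.*

*Proof.* Let $\sigma$ satisfy every edge. In $G^+$, select $B_{v,\sigma(j)}$ at each item $v=(j,n)$. A user of $k$ receives exactly one edge in every cell of row $\sigma(k)$, and no other edge. This solution is feasible, and all $\varphi_u$ and $\psi_v$ equal $1$.

Passing to $G$ affects at most a $1/c$ fraction of the users and of the selected edges. On subsets of this solution, $\mathbb E_v\psi_v$ is proportional to the number of edges. So both averages remain at least $1-1/c$. ∎

### 5.3 No-instances

Fix a no-instance and any feasible $H$ in $G^+$. This includes every feasible solution in $G$. Let $m_v=\sum_\ell t_{v,\ell}$. By (2), $\mathbb E_vm_v\le1$.

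The *list* of item $v$ is
$$\Lambda_v=\begin{cases}\{\ell:t_{v,\ell}\ge1/c\}&\text{if }m_v<2,\\ \emptyset&\text{otherwise.}\end{cases}$$
It has at most $2c$ members. If some member has $t_{v,\ell}>1/3$, choose one such member as the *leader* of $v$.

An edge of $G^+$ is *listed* if its tag is in the list of its item. It is *leading* if its tag is the leader of its item. Let $H^\circ$ be the set of listed edges in $H$. Let $P$ be the set of all leading edges, whether or not they are in $H$. Put
$$\sigma_u=\frac{|H^\circ_u|}c,\qquad s=\mathbb E_u\sigma_u,\qquad a=\mathbb E_u[\sigma_u(1-\sigma_u)],\qquad\Delta=\frac{|H^\circ\triangle P|}{c|L|}.$$
Note that $0\le\sigma_u\le1$. The next two lemmas show that the items lose when $s$ is small and the users lose when $s$ is large.

**Lemma 5.3.** $\displaystyle e\,\mathbb E_v(1-\psi_v)\ge1-s+\frac\Delta{11}-\frac6c.$

*Proof.* Let $s_v=|H_v^\circ|/M$ and $\Delta_v=|H^\circ_v\triangle P_v|/M$. By (2), their averages are $s$ and $\Delta$. Since $\mathbb E_vm_v\le1$, it suffices to prove that
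$$e(1-\psi_v)\ge2-m_v-s_v+\frac{\Delta_v}{11}-\frac6c.\tag{3}$$

If $m_v\ge2$, then $s_v=\Delta_v=0$ and the right side is negative. Assume $m_v<2$. We use $1-t\ge e^{-t}(1-t^2)$ and $\prod_i(1-t_i)\ge1-\sum_it_i$, both valid for numbers in $[0,1]$. The labels outside the list contribute at most $2/c$ to $\sum_\ell t_{v,\ell}^2$.

Suppose $v$ has no leader. Then $\Delta_v=s_v$ and $\sum_\ell t_{v,\ell}^2\le s_v/3+2/c$. Hence
$$e(1-\psi_v)\ge e^{1-m_v}\Big(1-\frac{s_v}3-\frac2c\Big)\ge2-m_v-\frac e3s_v-\frac{2e}c.$$
This implies (3), because $e/3<10/11$.

Suppose $v$ has a leader $\ell$. Put
$$b=1-t_{v,\ell}<\tfrac23,\qquad s'=s_v-t_{v,\ell},\qquad m'=m_v-s_v.$$
Then $\Delta_v=b+s'$ and $2-m_v-s_v=2b-2s'-m'$. Treating the leader, the rest of the list and the remaining labels separately gives
$$e(1-\psi_v)\ge b\,e^{1-m'}\Big(1-s'-\frac2c\Big)\ge b\,e^{1-m'}-1.82\,s'-\frac4c.$$
The tangent to $e^{1-m'}$ of slope $-3/2$ gives $e^{1-m'}\ge2.3-\frac32m'$. As $b<2/3$, we get $b\,e^{1-m'}\ge2.3b-m'$. Thus
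$$e(1-\psi_v)\ge(2b-2s'-m')+0.3\,b+0.18\,s'-\frac4c,$$
which implies (3). ∎

We next use the assumption that no labeling is good. Let $q_{k,r}$ be the expected number of listed edges in a given cell of row $r$, for a random user of $k$:
$$q_{k,r}=\mathbb E_{j\sim k}\sum_{\ell:\,\pi_{jk}(\ell)=r}\Pr_n[\ell\in\Lambda_{(j,n)}].$$
Here $j$ is a uniform neighbor of $k$, and $n$ is uniform in $[N]$. The bound on list sizes gives $\sum_rq_{k,r}\le2c$.

Label each $j$ by choosing a uniform $n$ and a uniform member of $\Lambda_{(j,n)}$, using any label if the list is empty. Label each $k$ by a row maximizing $q_{k,r}$. The expected fraction of satisfied edges is at least $\mathbb E_k\max_rq_{k,r}/(2c)$, and it is at most $\varepsilon$. Therefore
$$\mathbb E_k\sum_rq_{k,r}^2\le4c^2\varepsilon=c^{-3}.\tag{4}$$

**Lemma 5.4.** $\displaystyle e\,\mathbb E_u(1-\varphi_u)\ge s+a-\frac4c.$

*Proof.* Call a user *crowded* if two different cells in one of its rows contain listed edges. By independence of the cells and (4), the fraction of crowded users is at most $\binom c2c^{-3}\le1/c$.

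We claim that every other user satisfies
$$e(1-\varphi_u)\ge\sigma_u(2-\sigma_u)-\frac3c.\tag{5}$$
Let $p=|H_u^\circ|$. The claim is trivial for $p=0$, so assume $p\ge1$.

Let $b_r\in\{0,1\}$ indicate whether row $r$ contains an edge of $H^\circ$. Let $o_r$ count its edges in $H\setminus H^\circ$. Because $u$ is not crowded, $z_{u,r}\le b_r+o_r$. Also $\sum_rb_r\le p$ and $\sum_ro_r\le c-p\le c-1$. For either value of $b_r$,
$$1-\frac{b_r+o_r}c\ge\Big(1-\frac1c\Big)^{b_r}\Big(1-\frac{o_r}{c-1}\Big)\ge0.$$
Multiplying over the rows gives
$$1-\varphi_u\ge\Big(1-\frac1c\Big)^p\,\frac{p-1}{c-1}=\Big(1-\frac1c\Big)^{p-1}\frac{p-1}c\ge e^{-\sigma_u}\Big(\sigma_u-\frac1c\Big).$$
The last step uses $(1-1/c)^{c-1}\ge1/e$ and $(p-1)/(c-1)\le p/c$. Now $2-\sigma_u\le e^{1-\sigma_u}\le3$ gives (5).

A crowded user violates (5) by at most $1$. Averaging proves the lemma, since $\mathbb E_u[\sigma_u(2-\sigma_u)]=s+a$. ∎

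The last lemma shows that the terms $a$ and $\Delta$ cannot both be negligible when $s$ is large.

**Lemma 5.5.** *For sufficiently large $c$, if $s>1/4$ then $2a+\Delta\ge\dfrac1{400\sqrt c}$.*

*Proof.* We may assume $\Delta<1/20$. Then $\mathbb E_u|P_u|/c\ge s-\Delta>1/5$. Since $\min(\sigma_u,1-\sigma_u)\le2\sigma_u(1-\sigma_u)$, the triangle inequality gives
$$\mathbb E_u\operatorname{dist}\big(|P_u|/c,\{0,1\}\big)\le\Delta+2a.\tag{6}$$

Fix $k$ and take a random user of $k$. Let $X_{r,i}$ count the leading edges in cell $(r,i)$, and let $Y_i=\sum_rX_{r,i}$. The $X_{r,i}$ are independent. The $Y_i$ are independent and identically distributed, and $|P_u|=\sum_{i=1}^cY_i$.

Put $p_{k,r}=\mathbb EX_{r,i}$, so that $p_{k,r}\le q_{k,r}$. The sum $p_k=\sum_rp_{k,r}$ is the probability that $(j,n)$ has a leader, for uniform $j\sim k$ and uniform $n$. Thus $p_k\le1$, and $\mathbb E_kp_k>1/5$.

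Call $k$ *good* if $p_k\ge1/10$ and $\sum_rq_{k,r}^2\le1/20$. At least a $1/9$ fraction of the vertices satisfy the first condition. By (4), at most a $20/c^3$ fraction violate the second. So at least a $1/10$ fraction are good.

For good $k$, the inequality $X_{r,i}^2\ge X_{r,i}$ gives
$$\operatorname{Var}Y_i\ge\sum_r(p_{k,r}-p_{k,r}^2)\ge\frac1{20}.$$

We also need a bound on the third moment. Conditioned on $j_{r,i}$, the variable $X_{r,i}$ is a sum of independent indicators with total mean at most $1$, because each item has at most one leader. Its conditional factorial moments are therefore at most its conditional mean. It follows that $\mathbb EX_{r,i}^2\le2p_{k,r}$ and $\mathbb EX_{r,i}^3\le5p_{k,r}$. Expanding the cube gives
$$\mathbb EY_i^3\le5p_k+6p_k^2+p_k^3\le12,$$
and so $\mathbb E|Y_i-\mathbb EY_i|^3\le13$.

By the Berry–Esseen theorem, $|P_u|$ lies in any given interval of length $\sqrt c/10$ with probability at most
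$$\frac{\sqrt{20}}{10\sqrt{2\pi}}+O(c^{-1/2}),$$
where the implied constant is absolute. For large $c$ this is at most $1/4$.

Apply this to the intervals centered at $0$ and at $c$. With probability at least $1/2$, the distance of $|P_u|/c$ from $\{0,1\}$ is at least $1/(20\sqrt c)$. Averaging over $k$, the left side of (6) is at least $\frac1{10}\cdot\frac12\cdot\frac1{20\sqrt c}$. ∎

### 5.4 The threshold

*Proof of Theorem 5.1.* For a no-instance, Lemmas 5.3 and 5.4 give
$$
\begin{aligned}
e\,(2-\Phi(H))&\ge(1-\omega)\Big(s+a-\frac4c\Big)+(1+\omega)\Big(1-s+\frac\Delta{11}-\frac6c\Big)\\
&\ge1+\omega(1-2s)+\frac{2a+\Delta}{11}-\frac{11}c.
\end{aligned}
$$
If $s\le1/4$, then $\omega(1-2s)\ge\omega/2$. If $s>1/4$, then $\omega(1-2s)\ge-\omega$, while Lemma 5.5 gives $(2a+\Delta)/11\ge2\omega$. In both cases
$$\Phi(H)\le2-\frac1e\Big(1+\frac\omega2-\frac{11}c\Big).$$
By Lemma 5.2, the ratio between the optimum of a no-instance and that of a yes-instance is at most
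$$1-\frac1{2e}-\frac\omega{4e}+O\Big(\frac1c\Big),$$
with an absolute implied constant. Since $\omega=\Theta(1/\sqrt c)$, the theorem follows. ∎

**Corollary 5.6.** *Let $\alpha^*(c)$ be the supremum of the ratios achievable in randomized polynomial time, for every fixed number of categories and types, on instances whose display constraints are all at least $c$. Unless $\mathrm{NP}=\mathrm{RP}$,*
$$\alpha^*(c)=1-\frac1{2e}-\Theta\Big(\frac1{\sqrt c}\Big).$$

*Proof.* The lower bound is Theorem 4.7. For the upper bound, apply Theorem 5.1 with display constraint $\max(c,c_0)$. An algorithm whose expected ratio exceeds the gap would, on a yes-instance, beat the bound for no-instances with constant probability. ∎

## 6. Conclusions and Future Work

The exact solvability proved in [2] extends to laminar types and cross-free categories, and to no other taxonomy with a nonempty type unless $\mathrm P=\mathrm{NP}$. Beyond this boundary, fixing the number of categories and types raises the approximation threshold from $1-1/e$ to $1-\frac1{2e}-\Theta(1/\sqrt c)$.

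Our tight lower bound uses overlaps on both sides, so it remains open whether $1-\frac1{2e}$ can be improved for disjoint types. The coefficient of $1/\sqrt c$ is also undetermined. Finally, our guarantees are theoretical and rely on the ellipsoid method. Testing a column generation implementation on recommendation data would be a natural next step.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] A. Antikacioglu, T. Bajpai and R. Ravi. A new system-wide diversity measure for recommendations with efficient algorithms. arXiv:1812.03030, 2018.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[4] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

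[5] S. Barman, O. Fawzi, S. Ghoshal and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640, 2019.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[7] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43, 2014.

[8] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. *SODA*, 2006.

[9] S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. *SODA*, 2013.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[11] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing* 6, 2010.

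[12] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.

[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] C.-C. Huang. Classified stable matching. *SODA*, 2010.

[15] D. Kashaev and R. Santiago. A simple optimal contention resolution scheme for uniform matroids. arXiv:2105.11992, 2021.

[16] J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.

[17] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[18] M. Nasre, P. Nimbhorkar and N. Pulath. Classified rank-maximal matchings and popular matchings: algorithms and hardness. *WG*, 2019.

[19] A. Panda, H. Sharma, A. Louis and P. Nimbhorkar. Group fair matchings using convex cost functions. arXiv:2508.12549, 2025.

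[20] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4, 1994.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[22] G. S. Sankar, A. Louis, M. Nasre and P. Nimbhorkar. Matchings with group fairness constraints: online and offline algorithms. arXiv:2105.09522, 2021.

[23] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42, 2017.

[24] P. Xu. Two-sided capacitated submodular maximization in gig platforms. arXiv:2309.09098, 2023.

[25] An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915, 2026.
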